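# ONE SURVIVING TERM: A SHORT PROOF OF THE EXACT REVEAL LAW FOR NOISY LATENT PARITY CODES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The exact reveal law for noisy latent parity codes says that local probes and low-order interaction probes first detect a target at the same order, its minimum witness weight. We prove the law by multiplying out one product. Up to and including that order, the likelihood has at most one term correlated with the target, and this term settles both directions for both interfaces. The proof needs no auxiliary lemma, Walsh expansion, or orthogonality. It therefore applies to every prior, with witnesses defined by covariance under that prior. Under the uniform prior it also gives the exact posterior mean at the threshold. We include a self-contained derivation of the separation between recoverability and accessibility for random dense codes.

## 1 INTRODUCTION

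How many noisy parities must a probe combine before it learns anything about a target? Anonymous (2026) asks this for two kinds of probe:

- **local probes**, which apply any function to at most $r$ observed coordinates;
- **interaction probes**, which are multilinear polynomials of degree at most $r$ in the channel scores.

The main theorem of that paper, its Theorem 3, gives one answer for both. Suppose uniform latent bits are mixed by a binary matrix $A$ and sent through independent informative channels. Then a target $T$ becomes readable at order

$$r_T(A)=\min\{|v| : A^\top v\in \mathrm{Spec}(T)\},$$

where $\mathrm{Spec}(T)$ indexes the latent parities correlated with $T$.

The original proof joins two arguments, spread over four auxiliary results. To show that signal is absent, it expands $T$ in the Walsh basis and projects onto the characters in the span of the visible rows (Lemma 2). It then carries this noiseless conclusion through a Markov chain (Lemma 3). To show that signal is present, it computes the conditional mean of a score (Lemma 1) and derives an interaction identity (Theorem 2).

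Those results describe coordinate sets of every size, but locating the threshold involves only sets of size at most $r_T(A)$. On such a set, no product over a proper subset of the parities can correlate with $T$. Using this fact first makes all four auxiliary results unnecessary. The contributions of this note are:

- A proof of the full reveal law from one displayed calculation (Theorem 1).
- By the same calculation, the law for arbitrary priors and, for the uniform prior, the exact local signal at the threshold (Corollary 1).
- A derivation of the "recoverable, yet unreadable" theorem, Theorem 5 of the source, with the decoding bound proved rather than cited (Theorem 2).

**Related work.** The model, the reveal law, and the random-code separation are due to Anonymous (2026). That paper also expands the likelihood in full (its Theorem 6), but does not use the expansion to prove the reveal law. The noiseless phenomenon is classical. Xiao & Massey (1988) reduce independence from a family of bits to independence from their parities, and Brynielsson (1989) gives a short proof. Related criteria underlie secret sharing (Massey, 1993; Bogdanov et al., 2016) and linear masking (Gammel & Mangard, 2009). A proof of the reveal law along that route must establish the noiseless criterion, pass it through the channel, and separately show that a witness survives the noise. Probing security and moment security are compared by Barthe et al. (2017) and Poussier et al. (2017). Closest in spirit to our calculation is Carlet et al. (2014, Section II-A), where leakage monomials that omit a share are discarded. There, independence from proper subsets of shares is a hypothesis, whereas here it is a conclusion. Our decoding bound is the standard random-coding argument (Elias, 1955; Gallager, 1968), in the union-bound form of Polyanskiy et al. (2010), and we claim no novelty for it.

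## 2 CHANNELS, TARGETS, AND PROBES

Let $W$ be a channel with inputs $u=\pm1$ and output densities $w(y\mid u)$. Let $\bar W$ be the average of its two output laws. The *score* is

$$s(y):=\frac{w(y\mid +1)-w(y\mid -1)}{w(y\mid +1)+w(y\mid -1)}\in[-1,1],$$

with $0/0:=0$. Equivalently,

$$W(dy\mid u)=(1+u\,s(y))\,\bar W(dy). \tag{1}$$

As in the source, the channel is assumed *informative*, meaning $\kappa:=\int s^2\,d\bar W>0$. It need not be symmetric.

A *target* is a real function $T$ of a finite latent state $Z$, with standard deviation $\sigma>0$. Write $T^\circ:=T-\mathbb E T$. The observation is a vector $Y=(Y_1,\dots,Y_m)$ of channel outputs. For $O\subseteq[m]$, put $Y_O:=(Y_j)_{j\in O}$ and $s_O(y):=\prod_{j\in O}s(y_j)$.

**Definition 1** (Anonymous, 2026)**.** Recoverability, local accessibility, and interaction accessibility are

$$\mathrm{Rec}(T;Y):=\sigma^{-1}\|\mathbb E[T^\circ\mid Y]\|_2,\qquad \mathrm{Loc}_r(T):=\sigma^{-1}\max_{|O|\le r}\|\mathbb E[T^\circ\mid Y_O]\|_2,$$

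$$\mathrm{Int}_r(T):=\sigma^{-1}\sup\big\{\mathbb E[T^\circ f(Y)] : f\in\mathrm{span}\{s_O:|O|\le r\},\ \|f(Y)\|_2\le1\big\}.$$

Thus $\mathrm{Loc}_r(T)>0$ exactly when some bounded function of at most $r$ coordinates correlates with $T$. Likewise, $\mathrm{Int}_r(T)>0$ exactly when some $s_O(Y)$ with $|O|\le r$ does.

## 3 PARITY CODES AND THEIR WITNESSES

Let $Z\in\{\pm1\}^k$ have any prior, and let $A\in\mathbb F_2^{m\times k}$ have rows $a_1,\dots,a_m$. Write $\chi_q(z):=\prod_\ell z_\ell^{q_\ell}$ and $U_j:=\chi_{a_j}(Z)$. Given $Z$, the outputs $Y_j\sim W(\cdot\mid U_j)$ are independent.

### 3.1 A WITNESS IS A NONZERO COVARIANCE

Let $\mathrm{Spec}(T):=\{q:\mathbb E[T^\circ\chi_q(Z)]\ne0\}$. For the uniform prior, this is the source's definition. If $v$ is the indicator vector of $O$, then $\chi_{A^\top v}(Z)=\prod_{j\in O}U_j$. So the definition of $r_T(A)$ reads

$$r_T(A)=\min\{|O|:c_O\ne0\},\qquad c_O:=\mathbb E\Big[T^\circ\prod_{j\in O}U_j\Big]. \tag{2}$$

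Here $c_\emptyset=0$, and the minimum of an empty set is $+\infty$. Under the uniform prior, a parity target $\chi_q$ with $q\neq0$ has spectrum $\{q\}$. Its threshold is then $r_q(A):=\min\{|v|:A^\top v=q\}$.

### 3.2 THE CALCULATION ON TWO BITS

**Example 1** (A masked bit)**.** Let $Z_1,Z_2$ be independent fair signs, with $U_1=Z_1Z_2$, $U_2=Z_2$, and $T=Z_1$. Write $t_j=s(y_j)$. By (1), the likelihood relative to $\bar W^{\otimes2}$ is $(1+t_1U_1)(1+t_2U_2)$. Its covariance with the target is

$$\mathbb E[Z_1]+t_1\mathbb E[Z_2]+t_2\mathbb E[Z_1Z_2]+t_1t_2=t_1t_2.$$

Hiding output $j$ amounts to setting $t_j=0$, which removes the only surviving term. Neither output says anything about $Z_1$ alone, but the pair does.

## 4 THE EXACT REVEAL LAW

**Theorem 1** (Exact reveal)**.** *For every prior, matrix $A$, informative channel, and target $T$,*

$$\min\{r:\mathrm{Loc}_r(T)>0\}=\min\{r:\mathrm{Int}_r(T)>0\}=r_T(A).$$

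*Proof.* Put $d=r_T(A)$ and let $|O|\le d$. By (1), the conditional density of $Y_O$ given $Z$, relative to $\bar W^{\otimes O}$, is $\prod_{j\in O}(1+U_js(y_j))$. Multiply out this product. Every term except the top one contains fewer than $d$ of the $U_j$, so by (2) it is uncorrelated with $T$. Hence, for every bounded measurable $f$,

$$\mathbb E[T^\circ f(Y_O)]=\int f(y)\,\mathbb E\Big[T^\circ\prod_{j\in O}\big(1+U_js(y_j)\big)\Big]\,\bar W^{\otimes O}(dy)=c_O\int f\,s_O\;d\bar W^{\otimes O}. \tag{3}$$

If $|O|<d$, then $c_O=0$, so (3) vanishes for every $f$, including $f=s_O$. Thus $\mathrm{Loc}_r(T)=\mathrm{Int}_r(T)=0$ for all $r<d$.

If $d<\infty$, choose $O$ of size $d$ with $c_O\neq0$, and take $f=s_O$. Then (3) equals $c_O\kappa^d\ne0$. This probe belongs to both interfaces, so $\mathrm{Loc}_r(T)>0$ and $\mathrm{Int}_r(T)>0$ for all $r\ge d$. □

For the uniform prior, this is Theorem 3 of Anonymous (2026), including the case in which no witness exists. For other priors, the covariances in (2) are taken under that prior, so the value of the threshold can change. The proof also never uses that the $U_j$ are parities: with (2) as the definition, it applies to any $\pm1$-valued features of $Z$.

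Since (3) holds for every bounded probe, it also describes what is seen below and at the threshold.

**Corollary 1** (Independence and the first signal)**.** *Let $d=r_T(A)$.*

*(i) If $T$ takes two values and $|O|<d$, then $T$ is independent of $Y_O$. In particular, a balanced binary target has Bayes accuracy $1/2$ from $Y_O$.*

*(ii) If the prior is uniform and $d<\infty$, then $\mathbb E[T^\circ\mid Y_O]=c_O\,s_O(Y)$ whenever $|O|=d$, and*

$$\mathrm{Loc}_d(T)=\sigma^{-1}\kappa^{d/2}\max_{|O|=d}|c_O|.$$

Thus, under the uniform prior, a single score monomial attains the best local correlation at the threshold. The proof is in Appendix A.

## 5 RANDOM DENSE MIXING: THE SEPARATION

Let $H_2$ be the binary entropy function, and let $\alpha_\star(R)\in[0,1/2]$ solve $H_2(\alpha_\star(R))=R$. The mutual information across $W$ with a fair input is

$$I(W):=\frac12\sum_{u=\pm1}\int(1+us)\log_2(1+us)\,d\bar W.$$

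For a symmetric channel, $I(W)$ is the capacity, because mutual information is concave in the input law and is unchanged when the two inputs are exchanged.

**Theorem 2** (Global recovery without low-order readout)**.** *Fix $0<R<I(W)$ and $\varepsilon>0$, and let $k=Rm$. Let $Z$ be uniform, and draw $A$ independently with i.i.d. fair entries. With probability $1-e^{-\Omega(m)}$ over $A$, the following hold simultaneously for all $i\in[k]$:*

*(i) $Z$ can be decoded from $Y$ with block error $e^{-\Omega(m)}$;*

*(ii) $\mathrm{Rec}(Z_i;Y)\ge1-e^{-\Omega(m)}$;*

*(iii) if $|O|<(\alpha_\star(R)-\varepsilon)m$, then $Z_i$ is independent of $Y_O$ and has Bayes accuracy $1/2$ from it;*

*(iv) if $r<(\alpha_\star(R)-\varepsilon)m$, then $\mathrm{Int}_r(Z_i)=0$.*

The symmetric case is Theorem 5 of Anonymous (2026). For the binary symmetric channel with crossover probability $\rho<1/2$, the score is $s(y)=(1-2\rho)y$. Part (iv) then covers all multilinear polynomials of degree at most $r$ in the raw outputs. The proof is in Appendix B.

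## 6 CONCLUSION

The exact reveal law follows from the product form of the likelihood and the minimality of a witness. Below the witness weight, no term of the likelihood correlates with the target. On a minimum witness, exactly one term does. That term is a score monomial on few coordinates, which explains why the local and interaction thresholds agree.

## REFERENCES

Anonymous. Recoverable but unreadable: Exact accessibility laws in noisy latent parity codes and beyond. Submitted to ICLR 2027, 2026.

Gilles Barthe, François Dupressoir, Sebastian Faust, Benjamin Grégoire, François-Xavier Standaert, and Pierre-Yves Strub. Parallel implementations of masking schemes and the bounded moment leakage model. In *EUROCRYPT*, 2017.

Andrej Bogdanov, Yuval Ishai, Emanuele Viola, and Christopher Williamson. Bounded indistinguishability and the complexity of recovering secrets. In *CRYPTO*, 2016.

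Lennart Brynielsson. A short proof of the Xiao–Massey lemma. *IEEE Transactions on Information Theory*, 35(6):1344, 1989.

Claude Carlet, Finley Freibert, Sylvain Guilley, Michael Kiermaier, Jon-Lark Kim, and Patrick Solé. Higher-order CIS codes. arXiv:1406.4547, 2014.

Peter Elias. Coding for noisy channels. *IRE Convention Record*, part 4, pp. 37–46, 1955.

Robert G. Gallager. *Information Theory and Reliable Communication*. Wiley, 1968.

Berndt M. Gammel and Stefan Mangard. On the duality of probing and fault attacks. arXiv:0907.4273, 2009.

James L. Massey. Minimal codewords and secret sharing. In *6th Joint Swedish–Russian International Workshop on Information Theory*, 1993.

Yury Polyanskiy, H. Vincent Poor, and Sergio Verdú. Channel coding rate in the finite blocklength regime. *IEEE Transactions on Information Theory*, 56(5):2307–2359, 2010.

Romain Poussier, Qian Guo, François-Xavier Standaert, Claude Carlet, and Sylvain Guilley. Connecting and improving direct sum masking and inner product masking. In *CARDIS*, 2017.

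Guo-Zhen Xiao and James L. Massey. A spectral characterization of correlation-immune combining functions. *IEEE Transactions on Information Theory*, 34(3):569–571, 1988.

## A INDEPENDENCE AND THE FIRST SIGNAL

*Proof of Corollary 1.* (i) For either value $t$ of $T$, the variable $\mathbf 1\{T=t\}-\mathbb P(T=t)$ is a multiple of $T^\circ$. Taking $f=\mathbf 1_E$ in (3), with $c_O=0$, gives

$$\mathbb P(T=t,\ Y_O\in E)=\mathbb P(T=t)\,\mathbb P(Y_O\in E)$$

for every measurable set $E$.

(ii) Let $|O|=d$. If $c_O=0$, then (3) gives $\mathbb E[T^\circ\mid Y_O]=0$. Suppose $c_O\neq0$. If the rows indexed by a nonempty $J\subseteq O$ summed to zero, then $c_{O\setminus J}=c_O\ne0$, contradicting (2). So the rows indexed by $O$ are linearly independent.

Under the uniform prior, $(U_j)_{j\in O}$ is therefore uniform, and $Y_O$ has law $\bar W^{\otimes O}$. Equation (3) becomes

$$\mathbb E[T^\circ f(Y_O)]=\mathbb E[c_O\,s_O(Y)\,f(Y_O)]$$

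for all bounded measurable $f$. Hence the conditional expectation is $c_Os_O(Y)$, whose $L_2$ norm is $|c_O|\kappa^{d/2}$. Smaller sets contribute nothing to $\mathrm{Loc}_d(T)$. □

## B RANDOM DENSE CODES

*Proof of Theorem 2.*

**No short witness.** This is the usual first-moment count, which the source also uses. Put $\alpha=\alpha_\star(R)-\varepsilon$. Parts (iii) and (iv) are vacuous if $\alpha\le0$, so assume $0<\alpha<1/2$.

Each $v\in\mathbb F_2^m$ with $|v|\le\alpha m$ has mass at least $2^{-mH_2(\alpha)}$ under the product Bernoulli$(\alpha)$ law. Hence there are at most $2^{mH_2(\alpha)}$ such vectors. For $v\neq0$, the vector $A^\top v$ is uniform on $\mathbb F_2^k$, and $v=0$ is never a witness. Therefore

$$\mathbb P\big(r_{e_i}(A)\le\alpha m\text{ for some }i\big)\le k\,2^{m(H_2(\alpha)-R)}=e^{-\Omega(m)}.$$

Outside this event, Corollary 1(i) gives (iii), and Theorem 1 gives (iv).

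**Decoding.** Let $D$ consist of all latent states except the all-ones state. The decoder outputs a state $\widehat Z\in D$ that maximizes

$$L(z):=\prod_{j=1}^m\big(1+\chi_{a_j}(z)\,s(Y_j)\big).$$

Let $\delta(A)$ be its block error. The omitted state contributes $2^{-k}$ to this error.

Condition on $Z=z\in D$, keeping $A$ random, and fix $z'\in D\setminus\{z\}$. For a uniform row $a$, the signs $\chi_a(z)$ and $\chi_a(z')$ have mean zero, as does their product $\chi_a(zz')$. So they are independent fair signs. The codeword of $z'$ is therefore uniform and independent of $U$. It is also independent of $(U,Y)$, since $Y$ depends on $A$ only through $U$. It follows that $\mathbb E[L(z')\mid U,Y]=1$.

The true likelihood $L(z)=\prod_j(1+U_js(Y_j))$ is a function of $(U,Y)$ and is almost surely positive. An error requires $L(z')\ge L(z)$ for some competitor $z'$. Markov's inequality and a union bound give, for $0<\theta\le1/2$,

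$$\mathbb P(\widehat Z\ne z\mid U,Y)\le\min\{1,\,2^k/L(z)\}\le\big(2^k/L(z)\big)^\theta.$$

The pairs $(U_j,Y_j)$ are i.i.d. with fair inputs. Averaging with (1), and then over $z$, yields

$$\mathbb E\,\delta(A)\le\eta:=2^{-k}+\varphi(\theta)^m,\qquad \varphi(\theta):=2^{R\theta}\cdot\frac12\sum_{u=\pm1}\int(1+us)^{1-\theta}\,d\bar W.$$

We may differentiate under the integral, because $x^{1-\theta}\ln x$ is bounded for $0<x\le2$ and $0\le\theta\le1/2$. Now $\varphi(0)=1$ and $\varphi'(0)=(R-I(W))\ln2<0$. So some fixed $\theta>0$ has $\varphi(\theta)<1$, and then $\eta=e^{-\Omega(m)}$. By Markov's inequality, $\delta(A)\le\sqrt\eta$ with probability at least $1-\sqrt\eta$. This proves (i).

**Recoverability.** Fix such an $A$. Since $\widehat Z_i$ is a $\pm1$-valued function of $Y$, Cauchy–Schwarz gives

$$\mathrm{Rec}(Z_i;Y)\ge\mathbb E\big[\widehat Z_i\,\mathbb E[Z_i\mid Y]\big]=\mathbb E[\widehat Z_iZ_i]\ge1-2\delta(A).$$

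This proves (ii). □
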